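\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=22mm]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{deff}{Definition}
\newtheorem{nota}{Notation}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\fin}{\hfill$\triangleright$}

\title{\bf On the limits of strong bounds for regenerative processes with time-dependent cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find what data on a single cycle can guarantee when the law of a cycle depends on the time at which it starts.
If the cycle means are at most $\mu$ and each cycle law overlaps its equilibrium law by at least $\varkappa>1/2$, two versions couple in mean time at most $\mu/(2\varkappa-1)$ plus a delay term.
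This constant is sharp, and for $\varkappa=1/2$ the initial state may never be forgotten.
If the means are bounded and the cycle laws share an absolutely continuous component, the initial state is forgotten at a polynomial rate, without any domination assumption.
For a queue with Poisson input of rate $\lambda$ and time-dependent busy periods of mean at most $m$, where $\rho=\lambda m>1$, the worst-case rate in total variation is exactly $t^{-\beta}$, with
$\beta=\min_{0<r<1}\log\bigl(1-(1+r)^{-\rho}\bigr)/\log r$.
\end{abstract}

\section{Introduction}

In applications one wants to know how fast a regenerative process forgets its initial state, given only a few numbers that describe one cycle. We ask what such numbers can guarantee when the cycles change with time, as they do in a queue whose service follows a timetable.

\begin{deff}
A process $(X_t)$ with random times $\theta_0<\theta_1<\cdots\to\infty$ is \emph{time-inhomogeneous regenerative} if, given the past up to $\theta_n$ and given $\theta_n=u$, the process from time $u$ on, together with its later regeneration times, has a law $\PP_u$ that depends only on $u$ (measurably).
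\end{deff}

Let $F_u$ be the law of a cycle that starts at $u$, let $\bar F_u$ be its tail, and let $\mu_u$ be its mean. For $0\le x<x'\le t$ put
\[
d_t(x,x')=\sup_A\bigl|\PP_x\{X_t\in A\}-\PP_{x'}\{X_t\in A\}\bigr|.
\]
If a law $F$ has mean $\mu$ and its absolutely continuous part has density $f$, its \emph{overlap} with its equilibrium law is
\[
\varkappa(F)=\int_0^\infty\min\{f(s),\bar F(s)/\mu\}\ud s .
\]

For i.i.d.\ cycles, Zverkina \cite{Z,Z2} proposed bounds whose constants involve only $\varkappa(F)$ and moments. The first-moment case of \cite{Z} is a coupling with the stationary version in mean time at most $\EE\theta_0+2\mu/\varkappa$, which gives the rate $1/t$. For queues, \cite{Z} uses a known idle law and only moments of the busy period. The overlap of the idle law is then multiplied by the fraction $p$ of idle time.

A coupling with the stationary version cannot have finite mean without a second moment of the cycle. Indeed, the age of a process started at $0$ is at most $t$ at time $t$, while the stationary age exceeds $t$ with probability $\mu^{-1}\int_t^\infty\bar F$. We therefore compare two starting points, and we use no result of \cite{Z,Z2}. For this comparison the hypotheses of \cite{Z} still make sense when $F_u$ depends on $u$. The closest result in that setting is the following.

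\begin{prop}[Thorisson \cite{T83}; see also {\cite[Chapter 10]{T00}}]\label{p:T}
If the laws $F_u$ have a common nonzero absolutely continuous component, and are stochastically dominated by one law with finite mean, then $d_t(x,x')\to0$ as $t\to\infty$.
\end{prop}

Rates under further moment conditions are also given in \cite{T83}. Kalimulina and Zverkina \cite{KZ} treat dependent cycles whose hazard rates lie between two fixed bounds, which again implies domination. Rates for Markovian queues with time-dependent intensities are obtained in \cite{GZ}.

We know of no earlier treatment of the two questions answered here. First, can the overlap replace the common component? With bounded means it can, exactly when $\varkappa>1/2$. Second, can bounded means replace domination? They can, but the rate $1/t$ may be lost, and we compute the exponent that takes its place. Our upper bounds cover i.i.d.\ cycles as a special case. Our lower bounds use the dependence on time, and make no claim about i.i.d.\ cycles.

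\section{Notation and the main results}

\begin{nota}
Let $\theta(s)$ be the first regeneration time in $[s,\infty)$. The relative size of the mean overshoot is
\[
\rho_*=\limsup_{l\to\infty}\ \frac1l\,\sup_{u\ge0}\EE_u\bigl[\theta(u+l)-(u+l)\bigr].
\]
\fin
\end{nota}

\begin{nota}
For $\rho>0$ put
\[
\psi_\rho(r)=1-(1+r)^{-\rho},\qquad
\beta(\rho)=\inf_{0<r<1}\frac{\log\psi_\rho(r)}{\log r},
\]
and put $\beta(0)=1$. Thus $\beta(\rho)$ is the largest $b$ for which $\psi_\rho(r)\le r^b$ on $[0,1]$. \fin
\end{nota}

\begin{rem}\label{r:beta}
The quotient tends to $1$ as $r\to0$ and to $\infty$ as $r\to1$. For $\rho\le1$ we have $\psi_\rho(r)\le r$, so $\beta(\rho)=1$. For $\rho>1$ we have $\psi_\rho(r)>r$ near $0$. Hence $0<\beta(\rho)<1$, and the infimum is attained at some $\xi\in(0,1)$.

The function $\beta$ is nonincreasing and right-continuous. To see the latter, let $0<b<\beta(\rho)$. Then $\psi_\rho(r)/r^b$ extends continuously to $[0,1]$ with maximum below $1$, and $\psi_{c\rho}\le c\psi_\rho$ for $c\ge1$. Numerically, $\beta(2)\approx0.736$, $\beta(3)\approx0.495$ and $\beta(5)\approx0.196$. \fin
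\end{rem}

\begin{nota}\label{n:queue}
A \emph{queue} alternates between idle and busy periods. Idle periods have a fixed law $G$ on $(0,\infty)$ with mean $\mu_1<\infty$. A busy period has a law on $[0,\infty)$ that may depend on its starting time, with mean at most $m$; length zero is allowed. Given its starting time, each period is independent of the past. In an idle period the state is ``empty''. In a busy period the state is any description of that period that includes its starting time.

We put $\rho=m/\mu_1$. We write $d^\circ_t(x,x')$ for the analogue of $d_t(x,x')$ for the versions in which an idle period begins at $x$ and at $x'$. \fin
\end{nota}

\begin{thm}\label{t:overlap}~

\textbf{1.} Suppose that $\mu_u\le\mu$ and $\varkappa(F_u)\ge\varkappa>1/2$ for all $u$. Then $\PP_x$ and $\PP_{x'}$ can be coupled so that they agree from a common regeneration time $\tau$ on, with
\[
\EE\tau-x\le\frac{\mu+\varkappa(x'-x)}{2\varkappa-1}.
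\]
In particular, $(t-x)\,d_t(x,x')$ is bounded by the same quantity.

\textbf{2.} Let $1/2\le\varkappa<1$ and $0<\varepsilon<1$. There are absolutely continuous laws $F_u$ with $\mu_u=1$, $\varkappa(F_u)\ge\varkappa$ and $\bar F_u(s)\le2e^{-s/2}$, and there is $x'\in(0,\varepsilon)$, such that the age process satisfies
\[
d_t(0,x')\ge(1-\varepsilon)\,e^{-(2\varkappa-1)t}\qquad\text{for all }t\ge x'.
\]
\end{thm}

Since $\PP\{\tau>t\}\ge d_t$ for every coupling, the constant $\mu/(2\varkappa-1)$ cannot be lowered. For $\varkappa\le1/2$ no bound tending to zero is possible, even with uniformly exponential tails.

\begin{thm}\label{t:general}
Suppose that $\sup_u\mu_u<\infty$ and that the laws $F_u$ have a common nonzero absolutely continuous component. Then $\rho_*<\infty$, and for every $0<b<\beta(\rho_*)$ there is $C$ such that
\begin{equation}\label{e:poly}
d_t(x,x')\le C\Bigl(\frac{1+x'-x}{t-x}\Bigr)^{b},\qquad 0\le x<x'\le t.
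\end{equation}
For each $\rho>1$ there is such a process with $\rho_*\le\rho$ for which \eqref{e:poly} fails for every $b>\beta(\rho)$.
\end{thm}

In particular, the domination in Proposition \ref{p:T} can be weakened to $\sup_u\mu_u<\infty$.

\begin{thm}\label{t:queue}
Consider the queues of Notation \ref{n:queue}.

\textbf{1.} Suppose that $G$ has a component whose density is bounded away from zero on an interval of length greater than $m$. Then $d_t^\circ$ satisfies \eqref{e:poly} for every $0<b<\beta(\rho)$, with $C$ depending only on $G$, $m$ and $b$.

\textbf{2.} Suppose that $G$ has a nonzero absolutely continuous component and that $\rho>1$. For every $b>\beta(\rho)$ there are busy-period laws and times $0<t_0<t_1$ such that
\[
d^\circ_t(t_0,t_1)\ge(t_0/t)^b\qquad\text{for all }t\ge t_1 .
\]

\textbf{3.} Suppose that $G$ is exponential. Then
\[
d^\circ_t(x,x')\le30\Bigl(\frac{x'-x}{t-x}\Bigr)^{\beta(\rho)},\qquad0\le x<x'\le t.
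\]
If $\rho>1$, part 2 holds with $b=\beta(\rho)$, and $30$ cannot be replaced by a number below $1$.
\end{thm}

\section{Idea of the proofs}

\subsection{A common clock}
Take $\mu=1$. The overlap is the fraction of time during which the process can be made to regenerate at the ticks of a unit Poisson clock. Two versions driven by one clock are both available for a fraction at least $2\varkappa-1$ of the time, and a suitable timetable makes this exact. Coupling renewal processes through a shared Poisson process is taken from Lindvall \cite{L}.

\subsection{A geometric timetable}
Cut time into blocks, each $1/r$ times as long as the one before. A queue that is empty in one block tries to skip the next block with one long busy period. With Poisson input and mean busy period $m$, it can succeed with probability $\psi_\rho(r)$. Two versions that start one block apart then pass each other $n$ times without meeting with probability $\psi_\rho(r)^n$. This takes a time of order $r^{-n}$, and the best $r$ gives the exponent $\beta(\rho)$. The main work is to show that no other timetable does better.

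\subsection{Envelopes}\label{s:env}
Fix a horizon $T$ and a function $y:[0,T]\to[0,1]$. In the proofs, $y(s)$ is the probability of $\{X_T\in A\}$ for the version started at $s$. Put $y^+=y$ and $y^-=1-y$ on $[0,T]$, and $y^\pm=1$ on $(T,\infty)$. For $s\le T$ and $\sigma\ge0$ let
\[
N^\pm(s,\sigma)=\sup_{u\ge s}\{y^\pm(u)-\sigma(u-s)\},\qquad W=N^++N^--1 .
\]
These functions are continuous, convex and nonincreasing in $\sigma$, and $0\le W\le1$.

A \emph{weight} is a probability measure $\omega$ on $(0,1]$. We denote its mean by $\bar\omega$ and put
\[
\Gamma_\omega(s,S)=\int W(s,Sw)\,\omega(\mathrm dw).
\]
For $x<x'\le T$ we have $W(x,\sigma)\ge|y(x)-y(x')|-\sigma(x'-x)$. Hence
\begin{equation}\label{e:osc}
|y(x)-y(x')|\le\Gamma_\omega(x,S)+\bar\omega S(x'-x).
\end{equation}
We say that $y$ satisfies $O(\rho,L)$ if
\[
y^\pm(v)\le N^\pm(s,\sigma)+\rho L\sigma
\qquad\text{for }0\le v\le s\le T,\quad s-v\le L,\quad\sigma\ge0 .
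\]
This holds if the version started at $v$ regenerates at a stopping time $\theta\ge s$ with $\EE(\theta-s)\le\rho L$. Indeed, in that case
\begin{equation}\label{e:stop}
y^\pm(v)\le\EE y^\pm(\theta)\le N^\pm(s,\sigma)+\sigma\,\EE(\theta-s).
\end{equation}

We shall build a weight with two properties. Where $W(s,S)$ is large, $\Gamma_\omega$ does not grow as $s$ decreases (Lemma \ref{l:growth}). Where $W(s,S)$ is small, $\Gamma_\omega$ decays in $S$ like $S^{-\beta/(1-\beta)}$ (Lemma \ref{l:scale}). By \eqref{e:osc}, decay of this order is a H\"older bound for $y$ with exponent $\beta$.

\section{Implementation}

\begin{proof}[Proof of Theorem \ref{t:overlap}]~

\textbf{1.} \emph{The coupling.} Shift time so that $x=0$, and put $\lambda=1/\mu$. Let $f_u$ be the density of the absolutely continuous part of $F_u$, and let $\varphi_u=\lambda\min\{\mu_uf_u,\bar F_u\}$. Then
\begin{equation}\label{e:phi}
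\varphi_u\le f_u,\qquad\varphi_u\le\lambda\bar F_u,\qquad\int_0^\infty\varphi_u\ge\varkappa\lambda\mu_u .
\end{equation}
Put $\alpha_u=\varphi_u/\bar F_u\in[0,\lambda]$, with $0/0=0$. The function $\bar F_u(s)\exp\int_0^s\alpha_u$ is nonincreasing, so it is the tail of a variable $\eta_u\in(0,\infty]$.

Both versions use one Poisson process of unit intensity on $[0,\infty)\times[0,\lambda]$. A cycle that starts at $u$ ends at the first Poisson point $(u+s,z)$ with $z\le\alpha_u(s)$, or at $u+\eta_u$ if that is earlier. Here $\eta_u$ is drawn afresh for each cycle. The length of this cycle has law $F_u$. Let $A^i(t)$ be the current threshold $\alpha_u(t-u)$ of version $i$, taken to be zero before its starting time $x_i\in\{0,x'\}$. Let $\tau$ be the first common regeneration time, after which the versions are made to agree.

\smallskip
\textbf{2.} \emph{The estimate.} A Poisson point below both thresholds is a common regeneration, so $\EE\int_0^\tau\min(A^1,A^2)\le1$. Also $A^1+A^2\le\lambda+\min(A^1,A^2)$. For any stopping time $\sigma\le\tau$ we get
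\begin{equation}\label{e:up}
\EE\int_0^\sigma(A^1+A^2)\le\lambda\EE\sigma+1 .
\end{equation}
Suppose that $\sigma$ is finite, and let $\sigma^i$ be the first regeneration time of version $i$ in $[\sigma,\infty)$. Over a cycle that starts at $u$, the integral of $A^i$ has conditional mean $\int\alpha_u\bar F_u\ge\varkappa\lambda\mu_u$. Summing over the cycles that start before $\sigma$ gives
\begin{equation}\label{e:down}
\EE\int_0^{\sigma^i}A^i\ge\varkappa\lambda(\EE\sigma^i-x_i).
\end{equation}
Version $i$ accepts at most one Poisson point in $(\sigma,\sigma^i]$, so $\EE\int_\sigma^{\sigma^i}A^i\le1$. With $\sigma=\min(\tau,n)$, these bounds give $(2\varkappa-1)\lambda\EE\sigma\le3+\varkappa\lambda x'$. Hence $\EE\tau<\infty$. Now take $\sigma=\tau$, so that $\sigma^i=\tau$. Then \eqref{e:up} and \eqref{e:down} give $(2\varkappa-1)\lambda\EE\tau\le1+\varkappa\lambda x'$. This proves part 1.

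\smallskip
\textbf{3.} \emph{The example.} Put $c=2\varkappa-1$. We may assume $c+\varepsilon<1$. Choose $n$ with $2^{-n}\le2^{-9}\varepsilon$. For $j\ge0$, cut $[j,j+1)$ into cells of length $\delta_j=2^{-j-n}$. Cut each cell into three intervals of the form $[a,b)$, and assign them, in this order, to sets $E_1$, $E_2$, $E_0$. The last interval takes the fraction $c_j=c+\varepsilon2^{-j-1}$ of the cell, and the first two have equal lengths.

A cycle that starts in $E_0$ is exponential with mean $1$. A cycle that starts at $u\in E_i$, $i\in\{1,2\}$, has hazard rate $1$ at times in $E_0$, rate $\lambda_u$ at times in $E_i$, and rate $0$ otherwise. Its mean is continuous and strictly decreasing in $\lambda_u$. It is at least $1$ when $\lambda_u=1$, and tends to $0$ as $\lambda_u\to\infty$. Choose $\lambda_u\ge1$ so that the mean is $1$. If $\zeta$ is the length of this cycle, then
\[
\varkappa(F_u)=\EE\,\bigl|(E_0\cup E_i)\cap[u,u+\zeta]\bigr| ,
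\]
where $|\cdot|$ is Lebesgue measure.

Let $k(t)=\varkappa+\varepsilon2^{-j-2}$ for $t\in[j,j+1)$. This is the fraction of each cell occupied by $E_0\cup E_i$. For $u\in[j,j+1)$ and $v\ge u$, the measure of $(E_0\cup E_i)\cap[u,v]$ is at least $\int_u^vk-2\delta_j$. It follows that $\bar F_u(s)\le2e^{-s/2}$, and hence that $\int_0^5\bar F_u\ge1/2$. Therefore
\[
\varkappa(F_u)\ge\int_0^\infty k(u+s)\bar F_u(s)\ud s-2\delta_j
\ge\varkappa+\varepsilon2^{-j-8}-2\delta_j\ge\varkappa .
\]

Let $x'=\min E_2$, and compare the versions started at $0\in E_1$ and at $x'$. In both, the first regeneration in $E_0$ comes after time $t$ with probability $\exp(-|E_0\cap[0,t]|)$, and from that regeneration on they have the same law. Before it, all regenerations of the first version lie in $E_1$, and all those of the second lie in $E_2$. The age determines the last regeneration time, so
\[
d_t(0,x')\ge\exp(-|E_0\cap[0,t]|)\ge e^{-\varepsilon-ct}\ge(1-\varepsilon)e^{-ct}. \qedhere
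\]
\end{proof}

We turn to the envelopes. A weight $\omega$ has \emph{margin $\delta\ge0$ at $\rho$} if
\begin{equation}\label{e:margin}
\rho z\,\omega[z,1]-\int_{(0,z)}w\,\omega(\mathrm dw)\le\bar\omega-\delta
\qquad\text{for all }0\le z\le1 .
\end{equation}

\begin{lem}\label{l:weight}
Let $\rho>1$ and $\beta=\beta(\rho)$. There is a weight $\omega$ on $[\beta/\rho,1]$, with mean $\beta$ and margin $0$ at $\rho$, such that
\begin{equation}\label{e:shape}
\int_{(0,z)}w\,\omega(\mathrm dw)\ge\beta z\,\omega(0,z)\qquad\text{for all }0\le z\le1 .
\end{equation}
\end{lem}

\begin{proof}
Write $\psi=\psi_\rho$. We have $\psi(r)\le r^\beta$ on $[0,1]$, with equality at the interior point $\xi$, so the two functions are tangent there. Let $\chi=\psi$ on $[0,\xi]$ and $\chi(r)=r^\beta$ on $[\xi,1]$. Then $\chi(0)=0$, $\chi(1)=1$, and $\chi'$ decreases continuously and strictly from $\rho$ to $\beta$. Let $\omega$ be the image of the measure $\chi'(r)\ud r$ under the map $r\mapsto\beta/\chi'(r)$. For $z=\beta/\chi'(r)$,
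\[
\omega(0,z)=\chi(r),\qquad\int_{(0,z)}w\,\omega(\mathrm dw)=\beta r .
\]
In particular $\bar\omega=\beta$. For $z<\beta/\rho$ both assertions are trivial. For the other $z$, conditions \eqref{e:shape} and \eqref{e:margin} become, respectively,
\[
r\chi'(r)\ge\beta\chi(r)\qquad\text{and}\qquad\rho(1-\chi(r))\le(1+r)\chi'(r).
\]

The first is an equality on $[\xi,1]$. On $(0,\xi]$, the ratio
\[
\frac{r\psi'(r)}{\psi(r)}=\frac{\rho r}{(1+r)^{\rho+1}-(1+r)}
\]
is decreasing, because the last denominator is convex and vanishes at $0$. The ratio equals $\beta$ at $\xi$, so the first inequality holds there too.

The second is an equality on $[0,\xi]$. On $[\xi,1]$ it says that the convex function $k(r)=\beta(1+r)+\rho r-\rho r^{1-\beta}$ is nonnegative. We know that $k(\xi)=0$. The function $g(r)=(1-r^\beta)(1+r)^\rho$ satisfies $g\le1=g(\xi)$, and
\[
g'(r)=-r^{\beta-1}(1+r)^{\rho-1}k(r).
\]
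If $k(r)<0$ for some $r>\xi$, convexity gives $k<0$ on $(\xi,r]$. Then $g(r)>1$, which is impossible.
\end{proof}

\begin{lem}\label{l:scale}
Let $\omega$ be the weight of Lemma \ref{l:weight}, and let $q=\beta/(1-\beta)$. For $S>0$ and $0<r<1$,
\[
\Gamma_\omega(s,rS)\ge\bigl(1+q(1-r)\bigr)\bigl(\Gamma_\omega(s,S)-W(s,S)\bigr).
\]
\end{lem}

\begin{proof}
On $[0,1]$, the function $w\mapsto W(s,Sw)-W(s,S)$ is convex and nonincreasing, and vanishes at $1$. So it is a positive mixture of the functions $(z-w)_+$, $0<z\le1$. Since $W(s,S)\ge0$, it suffices to treat one of these functions. Put $I=\int_{(0,z)}w\ud\omega$ and $K=\int(z-w)_+\ud\omega=z\,\omega(0,z)-I$. By \eqref{e:shape}, $I\ge qK$. Hence
\[
\int(z-rw)_+\ud\omega\ge K+(1-r)I\ge\bigl(1+q(1-r)\bigr)K. \qedhere
\]
\end{proof}

Call a sign $\pm$ \emph{quiet on $[v,s]$ at slope $S$} if $y^\pm(u)\le N^\pm(s,S)-S(s-u)$ for all $u\in[v,s]$.

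\begin{lem}\label{l:growth}
Let $y$ satisfy $O(\rho,L)$, and let $\omega$ have margin $\delta$ at $\rho$. Let $s\le T$, $S>0$, and $v=s-JL\ge0$ for a positive integer $J$. Then, for each sign,
\begin{equation}\label{e:growth}
\int\bigl[N^\pm(v,Sw)-N^\pm(s,Sw)\bigr]\,\omega(\mathrm dw)\le(\bar\omega-\delta)S(s-v)+\rho LS .
\end{equation}
If at least one sign is quiet on $[v,s]$ at slope $S$, then
\begin{equation}\label{e:quiet}
\Gamma_\omega(v,S)\le\Gamma_\omega(s,S)-\delta S(s-v)+\rho LS .
\end{equation}
\end{lem}

\begin{proof}
Fix a sign and omit it. On $[0,S]$ define $n_0=N(s,\cdot)$ and
\[
H_j=\min_{0\le\sigma\le S}\{n_j(\sigma)+\rho L\sigma\},\qquad
n_{j+1}(\sigma)=\max\{n_j(\sigma)-L\sigma,\ H_j\}.
\]
Each $n_j$ is continuous and nonincreasing. If $N(s-jL,\cdot)\le n_j$, then $O(\rho,L)$ gives $y\le H_j$ on $[s-(j+1)L,\,s-jL]$, and so $N(s-(j+1)L,\cdot)\le n_{j+1}$. Thus $N(v,\cdot)\le n_J$.

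Put $z_0=S$, and let $z_{j+1}$ be the least $\sigma$ with $n_j(\sigma)-L\sigma\le H_j$. By induction, $n_j$ is constant on $[z_j,S]$. Therefore $n_j(z_j)=\min n_j\le H_j$, which shows that $z_{j+1}$ exists and that $z_{j+1}\le z_j$. For $\sigma<z_{j+1}$ we have $n_{j+1}(\sigma)=n_j(\sigma)-L\sigma$. For $\sigma\ge z_{j+1}$ we have
\[
n_{j+1}(\sigma)=H_j\le n_j(z_j)+\rho Lz_j\le n_j(\sigma)+\rho Lz_j .
\]
With $z=z_{j+1}/S$, condition \eqref{e:margin} now gives
\begin{align*}
\int(n_{j+1}-n_j)(Sw)\,\omega(\mathrm dw)
&\le\rho Lz_j\,\omega[z,1]-LS\int_{(0,z)}w\,\omega(\mathrm dw)\\
&\le\rho L(z_j-z_{j+1})+(\bar\omega-\delta)LS .
\end{align*}
Summing over $j<J$ proves \eqref{e:growth}.

A sign that is quiet at slope $S$ is quiet at every slope $\sigma\le S$. For that sign $N(v,\sigma)=N(s,\sigma)-\sigma(s-v)$, so the left side of \eqref{e:growth} equals $-\bar\omega S(s-v)$. Adding \eqref{e:growth} for the other sign gives \eqref{e:quiet}.
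\end{proof}

\begin{proof}[Proof of Theorem \ref{t:general}, upper bound]
Let $\nu$ be the common component, and let $\mu=\sup_u\mu_u$. Fix $T$ and $A$, and put $y(s)=\PP_s\{X_T\in A\}$. The constants below do not depend on $T$, $A$, $x$, $x'$, $s$ or $S$.

\smallskip
\textbf{1.} \emph{Parameters.} Every cycle length $\zeta$ satisfies $\EE\min(\zeta,1)\ge c$, where $c=\int\min(s,1)\,\nu(\mathrm ds)>0$. By Wald's identity, on average at most $(l+1)/c$ cycles start in $[u,u+l)$. Hence
\begin{equation}\label{e:wald}
\EE_u\theta(u+l)-u\le\mu(l+1)/c ,
\end{equation}
and $\rho_*<\infty$.

By Remark \ref{r:beta}, we can choose $\rho_1>\rho'>\max(\rho_*,1)$ with $\beta(\rho_1)>b$. By \eqref{e:wald} and the definition of $\rho_*$, there is $L$ such that the mean overshoot is at most $\rho'L$ for all $u$ and all $l\le L$. By \eqref{e:stop}, $y$ satisfies $O(\rho',L)$.

Let $\omega$ and $q$ be given by Lemmas \ref{l:weight} and \ref{l:scale} for $\rho_1$, and write $\Gamma=\Gamma_\omega$. Multiplying \eqref{e:margin} for $\rho_1$ by $\rho'/\rho_1$ shows that $\omega$ has margin $\delta=(1-\rho'/\rho_1)\bar\omega>0$ at $\rho'$. Choose a multiple $\Lambda$ of $L$ with $\delta\Lambda\ge\rho'L+1$. Put $q'=b/(1-b)<q$, and choose $r<1$ so close to $1$ that $1+q(1-r)\ge r^{-q'}$.

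The measure $\nu*\nu$ dominates a nonzero continuous density. Hence there are $k\ge1$, $a\ge0$ and $\eta\in(0,1)$ such that $\nu^{*k}$ has density at least $\eta$ on $[a,a+\Lambda+1]$.

\smallskip
\textbf{2.} \emph{One step.} Let $\Lambda\le s\le T-a-1$ and $S>0$. We claim that
\begin{equation}\label{e:alt}
\Gamma(s-\Lambda,S)\le\Gamma(s,S)-S
\qquad\text{or}\qquad
\Gamma(s-\Lambda,S)\le r^{q'}\Gamma(s,rS)+C_1S .
\end{equation}
If a sign is quiet on $[s-\Lambda,s]$ at slope $S$, the first inequality follows from \eqref{e:quiet}. Otherwise there are $u^+,u^-\in[s-\Lambda,s]$ with $y^\pm(u^\pm)>N^\pm(s,S)-\Lambda S$.

Start the process at $u^\pm$ and stop it at $\theta^\pm=\max\{\theta_k,\theta(s)\}$. By \eqref{e:wald}, $\EE(\theta^\pm-s)\le C_0$. The laws of $\theta^+$ and $\theta^-$ both dominate $\eta$ times Lebesgue measure on $[s+a,s+a+1]$, where $y^++y^-=1$. On the remaining mass $1-\eta$ we use $y^\pm(u)\le N^\pm(s,S)+S(u-s)$. This gives
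\[
W(s,S)+1-2\Lambda S<\EE y^+(\theta^+)+\EE y^-(\theta^-)\le\eta+(1-\eta)\bigl(W(s,S)+1\bigr)+2C_0S .
\]
Thus $W(s,S)\le2(C_0+\Lambda)S/\eta$. Lemma \ref{l:scale} gives $\Gamma(s,S)\le r^{q'}\Gamma(s,rS)+W(s,S)$. Inequality \eqref{e:growth} for both signs gives $\Gamma(s-\Lambda,S)\le\Gamma(s,S)+2(\Lambda+\rho'L)S$. Together these prove the second inequality in \eqref{e:alt}.

\smallskip
\textbf{3.} \emph{Iteration.} Let $n$ be the largest integer with $x+n\Lambda\le T-a-1$. If $n<1$, then $T-x$ is bounded and \eqref{e:poly} is trivial. Otherwise put
\[
\gamma_i(S)=\Gamma(x+(n-i)\Lambda,S),\qquad S_0=\frac2{(1-r)n},\qquad S_j=S_0r^{-j},
\]
and put $i_0=0$, $i_j=i_{j-1}+\lfloor1/S_j\rfloor+1$. We show by induction on $j$ that
\begin{equation}\label{e:ind}
\gamma_i(S_j)\le r^{jq'}+\frac{C_1S_j}{1-r}\qquad\text{for }i_j\le i\le n .
\end{equation}
For $j=0$ this holds because $\Gamma\le1$. For $j\ge1$, there are more than $1/S_j$ steps from $i_{j-1}$ to $i$. Since $0\le\Gamma\le1$, the first inequality in \eqref{e:alt}, with $S=S_j$, fails at one of them. If $i'\to i'+1$ is the last such step, then
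\[
\gamma_i(S_j)\le\gamma_{i'+1}(S_j)\le r^{q'}\gamma_{i'}(S_{j-1})+C_1S_j .
\]
The induction hypothesis now gives \eqref{e:ind}.

If $S_j\le1$, then $i_j\le\sum_{l=1}^j2/S_l\le n$, so \eqref{e:ind} applies with $i=n$. Put $g=1+x'-x$. Given $S\in[S_0,1]$, take the largest $S_j\le S$ and use \eqref{e:osc} to get
\[
|y(x)-y(x')|\le C_2\bigl[(S_0/S)^{q'}+gS\bigr].
\]
We may take $C_2\ge1$, and then this is trivially true for all other $S>0$. For $S=S_0^bg^{b-1}$ both terms in the bracket equal $(S_0g)^b$. Since $S_0\le C_3/(T-x)$, this proves \eqref{e:poly}.
\end{proof}

The last assertion of Theorem \ref{t:general} is proved in step 3 below.

\section{Application to queueing theory}

\begin{proof}[Proof of Theorem \ref{t:queue}]~

\textbf{1.} \emph{Upper bound for a general idle law.} Take the starts of the busy periods as regeneration times. A cycle is then $B+I$, with independent busy and idle parts. Suppose that the component of $G$ has density at least $c>0$ on $[a,a+\ell]$, and take $m<m'<\ell$. Since $\PP\{B\le m'\}\ge1-m/m'$, every cycle law has a component with density $c(1-m/m')$ on $[a+m',a+\ell]$.

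The number of cycles that start in $[u,u+l)$ is at most the renewal count for the idle periods alone. That count has mean $(1+o(1))l/\mu_1$, and each cycle has conditional mean at most $m+\mu_1$. Hence $\rho_*\le\rho$. The upper bound of Theorem \ref{t:general} applies, and all the constants in its proof can be chosen to depend only on $G$, $m$ and $b$.

To pass to $d^\circ_t$, give both versions the same first idle period $I$. On $\{I\le(t-x)/2\}$, apply \eqref{e:poly} at $x+I$ and $x'+I$; if $x'+I>t$ there, the desired bound is trivial. The complementary event has probability at most $(2\mu_1/(t-x))^b$, because $b<1$. This proves part 1.

\smallskip
\textbf{2.} \emph{Upper bound for Poisson input.} Let $G$ have rate $\lambda$. By right-continuity of $\beta$ we may assume $\rho>1$. Write $\beta=\beta(\rho)$. Let $y(s)$ be the probability of $\{X_T\in A\}$ given that the queue is empty at time $s$. An empty queue sees no arrival for a time $l$ with probability $e^{-\lambda l}$, so $y$ is $\lambda$-Lipschitz. Consequently $N^\pm$ are jointly continuous.

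Start with an empty queue at $v$, and let $\theta$ be the first time in $[s,\infty)$ at which it is empty. Then $\theta-s$ is at most the total length of the busy periods that start in $[v,s]$. This total has mean at most $\rho(s-v)$. By \eqref{e:stop}, $y$ satisfies $O(\rho,L)$ for every $L>0$.

Let $\Gamma=\Gamma_\omega$ and $q$ be as in Lemmas \ref{l:weight} and \ref{l:scale}. Define a second weight by $\omega_0[z,1]=\min\{1,e^{-\rho}/z\}$. Its mean is $(1+\rho)e^{-\rho}$, so it has margin $e^{-\rho}$ at $\rho$. Put $\Gamma_0=\Gamma_{\omega_0}$. For $0<T'<T$ and $0<q'<q$, consider
\[
V(s,S)=S\,(T'-s)\,\Gamma(s,S)^{1/q'}\,e^{\Gamma_0(s,S)},\qquad0\le s\le T',\quad S>0 .
\]
We claim that $V\le e^{\rho+1}$.

Suppose that $V$ takes a value $C>e^{\rho+1}$. The function $V$ is continuous and at most $eST$. It vanishes for large $S$, because $W(s,\sigma)=0$ for $\sigma\ge\max\{\lambda,1/(T-T')\}$ and $\omega$ is supported away from $0$. So the set $\{V\ge C\}$ is compact. Let $s_0<T'$ be the largest time in it, and let $S_0$ maximize $V(s_0,\cdot)$. Note that $S_0(T'-s_0)\ge C/e>e^\rho$.

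If $W(s_0,S_0)=0$, then Lemma \ref{l:scale} and the monotonicity of $\Gamma_0$ give
\[
\frac{V(s_0,rS_0)}{V(s_0,S_0)}\ge r\bigl(1+q(1-r)\bigr)^{1/q'}>1
\]
for $r$ slightly below $1$. This contradicts the choice of $S_0$.

Hence $W(s_0,S_0)>0$, so $N^\pm(s_0,S_0)>y^\pm(s_0)$ for one of the signs. By continuity, this sign is quiet on $[s_0,s]$ at slope $S_0$ for all $s$ slightly above $s_0$. Apply \eqref{e:quiet} to both weights with $L=(s-s_0)/J$, and let $J\to\infty$. We obtain
\[
\frac{V(s,S_0)}{V(s_0,S_0)}\ge\frac{T'-s}{T'-s_0}\exp\bigl\{e^{-\rho}S_0(s-s_0)\bigr\}>1
\]
for $s$ slightly above $s_0$. This contradicts the choice of $s_0$, and the claim follows.

Letting $T'\uparrow T$ and $q'\uparrow q$, we get $S(T-x)\Gamma(x,S)^{1/q}\le e^{\rho+1}$. Suppose that $D=|y(x)-y(x')|>0$, and take $S=D/(x'-x)$. By \eqref{e:osc}, $\Gamma(x,S)\ge(1-\beta)D$. Since $1+1/q=1/\beta$,
\[
D\le(1-\beta)^{-(1-\beta)}\,e^{(\rho+1)\beta}\Bigl(\frac{x'-x}{T-x}\Bigr)^{\beta}.
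\]
The first factor is at most $e^{1/e}$. Also $(\rho+1)\beta\le3$. This is clear for $\rho\le2$. For $\rho\ge2$, the choice $r=1/2$ in the definition of $\beta$ gives $\beta\le2(2/3)^\rho$, which suffices. Finally, $e^{3+1/e}<30$.

\smallskip
\textbf{3.} \emph{The timetable, and the lower bound for Poisson input.} Let $\rho>1$, let $\xi$ be as in Remark \ref{r:beta}, and put $\psi=\psi_\rho(\xi)=\xi^\beta$. Put $t_k=t_0\xi^{-k}$, with $t_0$ so large that $t_2-t_1>m$. A busy period that starts at $u\in[t_k,t_{k+1})$ lasts until $t_{k+2}$ with probability $m/(t_{k+2}-u)$, and has length zero otherwise. Its mean is $m$. Busy periods that start before $t_0$ have length zero. For $s\in[t_k,t_{k+1})$ put
\[
\pi_s=\exp\Bigl(-\rho\int_s^{t_{k+1}}\frac{\mathrm du}{t_{k+2}-u}\Bigr)
=\Bigl(\frac{t_{k+2}-t_{k+1}}{t_{k+2}-s}\Bigr)^{\rho},
\qquad\text{so that}\quad\pi_{t_k}=1-\psi .
\]

Fix $n\ge1$ and $t\in[t_n,t_{n+1})$. Let $A$ be the event that at time $t$ the queue is not in a busy period that began before $t_n$. For $k\le n$, let $a_k$ be the probability of $A$ when an idle period begins at $t_k$. Put $a_{n+1}=0$ and $D_k=a_k-a_{k+1}$. Then $D_n=1$ and $d^\circ_t(t_0,t_1)\ge|D_0|$.

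With Poisson input, a queue that is empty at $t_k$ starts no long busy period before $t_{k+1}$ with probability $\pi_{t_k}$. Hence $a_k=(1-\psi)a_{k+1}+\psi a_{k+2}$ for $k<n$. That is, $D_k=-\psi D_{k+1}$, and
\[
d^\circ_t(t_0,t_1)\ge\psi^n=(t_0/t_n)^\beta\ge(t_0/t)^\beta .
\]
Moreover,
\[
\psi^n=\Bigl(\frac{t_1}{t_{n+1}}\Bigr)^\beta\ge\Bigl(\frac{t_1-t_0}{t_{n+1}-t_0}\Bigr)^\beta .
\]
Letting $t\uparrow t_{n+1}$ shows that no constant below $1$ can replace $30$. Part 3 is proved.

By step 1, this queue satisfies the hypotheses of Theorem \ref{t:general} with $\rho_*\le\rho$. If \eqref{e:poly} held for it with an exponent above $\beta$, it would hold with some $b\in(\beta,1)$. Step 1 would then give $d^\circ_t(t_0,t_1)=O(t^{-b})$, which is false. This completes the proof of Theorem \ref{t:general}.

\smallskip
\textbf{4.} \emph{Lower bound for a general idle law.} Keep the timetable and the notation of step 3. Let $h(s)$ be the probability of $A$ when an idle period ends at $s$, so that $h=1$ on $[t_n,\infty)$. For $k<n$ and $s\in[t_k,t_{k+1})$, let $s=s_0<s_1<\cdots$ be a renewal process with gap law $G$. Let $Z_s$ be its first point in $[t_{k+1},\infty)$, and put
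\[
\Pi_s=\prod_{i:\ s_i<t_{k+1}}\Bigl(1-\frac m{t_{k+2}-s_i}\Bigr).
\]
Then
\begin{equation}\label{e:h}
h(s)=a_{k+2}+\EE\bigl[\Pi_s\bigl(D_{k+1}+h(Z_s)-a_{k+1}\bigr)\bigr].
\end{equation}
The same formula gives $a_k$ if we take $s=t_k$ and omit the factor $i=0$ from the product.

Below, $o(1)$ refers to $t_0\to\infty$ and is uniform in $k$, $n$ and $s$. We use three standard facts of renewal theory.
\begin{itemize}
\item By the law of large numbers, $\EE|\Pi_s-\pi_s|=o(1)$, with or without the factor $i=0$.
\item By Wald's identity and the elementary renewal theorem, $\EE(Z_s-t_{k+1})=o(1)\,t_{k+1}$. Hence we can choose $\varepsilon=\varepsilon(t_0)\to0$ with $\EE(Z_s-t_{k+1})=o(1)\,\varepsilon t_{k+1}$.
\item For a gap law with finite mean and a nonzero absolutely continuous component, the overshoot converges in total variation as the level tends to infinity \cite[Section VII.1]{A}. So for $s\le(1+\varepsilon)t_k$, the laws of $Z_s$ and $Z_{t_k}$ differ by $o(1)$.
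\end{itemize}
Put
\[
M_k=\sup_{s\ge t_k}\frac{t_k}s\,|h(s)-a_k|,\qquad
e_k=\sup_{t_k\le s\le(1+\varepsilon)t_k}|h(s)-a_k|,\qquad Q_k=|D_k|+M_k .
\]
Let $f$ equal $h-a_{k+1}$ on $[t_{k+1},(1+\varepsilon)t_{k+1}]$, and $0$ elsewhere. Then $|f|\le e_{k+1}\le2M_{k+1}$. By the second fact, $\EE|h(Z_s)-a_{k+1}-f(Z_s)|=o(1)M_{k+1}$. By the first fact, \eqref{e:h} becomes
\[
h(s)=a_{k+2}+\pi_s\bigl(D_{k+1}+\EE f(Z_s)\bigr)+o(1)Q_{k+1},
\]
and $a_k$ has the same expansion with $s=t_k$. It follows that
\begin{align*}
|D_k+\psi D_{k+1}|&\le e_{k+1}+o(1)Q_{k+1},\\
e_k&\le o(1)Q_{k+1},\\
M_k&\le\max\bigl\{|D_{k+1}|+2e_{k+1}+o(1)Q_{k+1},\ \ \xi(M_{k+1}+|D_k|)\bigr\}.
\end{align*}
The second line uses the third fact. The two entries in the last line come from $s<t_{k+1}$ and from $s\ge t_{k+1}$.

We may assume $\beta<b<1$. Put $\gamma=\xi^b\in(\xi,\psi)$, $\eta=(\psi-\gamma)/2$ and $K=\max\{3/\gamma,\ \gamma/(\gamma-\xi)\}$. For large $t_0$ we prove by downward induction that
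\[
M_k\le K|D_k|\qquad\text{and}\qquad e_k\le\eta|D_k| .
\]
At $k=n$ both left sides vanish. If the inequalities hold at $k+1$, then $Q_{k+1}\le(K+1)|D_{k+1}|$. The three estimates above then give, in turn,
\[
|D_k|\ge\gamma|D_{k+1}|,\qquad e_k\le\eta|D_k|,\qquad
M_k\le\max\{3/\gamma,\ \xi K/\gamma+1\}\,|D_k|\le K|D_k| .
\]
Therefore $d^\circ_t(t_0,t_1)\ge|D_0|\ge\gamma^n\ge(t_0/t)^b$. This proves part 2.
\end{proof}

\begin{rem}
The length of the interval in part 1 of Theorem \ref{t:queue} cannot be reduced to $m$. Let $G$ be uniform on $[m,2m]$, and let every busy period end at the next multiple of $m$. The versions started at $0$ and at $m$ are then busy in alternate intervals of length $m$, and $\limsup_{t\to\infty}d^\circ_t(0,m)=1$. \fin
\end{rem}

\begin{rem}
The threshold $1/2$ also applies to the product $p\varkappa(G)$ of \cite{Z}, where now $p=1/(1+\rho)$. The proof of part 1 of Theorem \ref{t:overlap} uses only \eqref{e:phi}. For a queue, convolve the common part of $G$ and its equilibrium law with the law of the busy period. This gives \eqref{e:phi} with $\lambda=1/\mu_1$ and $\varkappa=p\varkappa(G)$. So a coupling of finite mean exists whenever $p\varkappa(G)>1/2$.

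For Poisson input this condition is $\rho<1$. For $\rho>1$, the timetable of step 3 has $\int_{t_1}^\infty d^\circ_t(t_0,t_1)\ud t=\infty$, so these two versions admit no coupling of finite mean. \fin
\end{rem}

\begin{thebibliography}{9}
\bibitem{A} S.~Asmussen, \emph{Applied Probability and Queues}, 2nd ed., Springer, 2003.
\bibitem{GZ} B.~L.~Granovsky and A.~I.~Zeifman, Nonstationary queues: estimation of the rates of convergence, arXiv:math/0311142.
\bibitem{KZ} E.~Yu.~Kalimulina and G.~A.~Zverkina, On Lorden's inequality and renewal-type processes with dependent inter-renewal times, arXiv:2501.18329.
\bibitem{L} T.~Lindvall, On coupling of renewal processes with use of failure rates, \emph{Stochastic Process. Appl.} 22 (1986), 1--15.
\bibitem{T83} H.~Thorisson, The coupling of regenerative processes, \emph{Adv. Appl. Probab.} 15 (1983), 531--561.
\bibitem{T00} H.~Thorisson, \emph{Coupling, Stationarity, and Regeneration}, Springer, 2000.
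\bibitem{Z} G.~A.~Zverkina, On strong bounds of rate of convergence for regenerative processes, arXiv:1608.02243.
\bibitem{Z2} G.~A.~Zverkina, Stationary coupling method for renewal process in continuous time, arXiv:1704.04808.
\end{thebibliography}

\end{document}
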